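\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\T}{{\mathsf T}}
\newcommand{\HH}{{\mathsf H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Optimality of Port-Hamiltonian Loewner Models\\ for Passive Systems of Finite Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

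\begin{abstract}
Benner, Goyal and Van Dooren showed that a Loewner construction recovers a strictly passive rational system, in port-Hamiltonian form, from data at its spectral zeros. We show that this is the zero-error case of an optimality theorem. Let $Z$ be passive and of finite entropy relative to a feed-through matrix $D$ with $D+D^\T\succ0$; it need not be rational or strictly passive. For every strictly passive $Y$ of degree $n$ with $Y(\infty)=D$, there are $n$ tangential interpolation conditions, possibly confluent, for which the same construction gives a model $\wh Z$ with $\Delta(Z,Y)=\Delta(Z,\wh Z)+\Delta(\wh Z,Y)$. Here $\Delta$ is a logarithmic form of the squared relative $H_2$ error. Loewner models therefore have the same infimal error as all passive models of the same degree. If $Z$ is strictly passive, every $\Delta$-best passive approximation is a Loewner model. Finally, a greedy search that uses exact values of $Z$ in the right half-plane, and no spectral zeros, comes within $\eta\,\Delta(Z,D)$ of the best degree-$n$ error with $O(n^2\log(1/\eta))$ states, uniformly in $Z$.
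\end{abstract}

\section{Introduction}

We are concerned with approximating a passive $m\times m$ transfer function $Z(s)$, known only through its values, by a real model
\[
\dot x=Ax+Bu,\qquad y=Cx+Du
\]
with few states. The model should be in \emph{normalized port-Hamiltonian form}, which means that $\left[\begin{smallmatrix}-A&-B\\ C&D\end{smallmatrix}\right]$ has a positive semi-definite symmetric part. We write $\C_+$ for the open right half-plane and $H_p$ for its Hardy spaces. The transpose and conjugate transpose of $X$ are $X^\T$ and $X^\HH$, its spectral and Frobenius norms are $\|X\|$ and $\|X\|_F$, and $|\cdot|$ is the Euclidean norm. We put $\I[f]:=\frac1{2\pi}\int_\R f(i\omega)\,d\omega$, so that $\|F\|_2^2=\I[\|F\|_F^2]$. Degree means McMillan degree.

Building on \cite{MA,Ant,Sor}, Benner, Goyal and Van Dooren \cite{BGV} proved that a Loewner construction at the spectral zeros returns a normalized port-Hamiltonian realization of a strictly passive rational system. Their theorem gives no error estimate when the model has fewer states than the system, and the spectral zeros have to be found first. Rules for selecting among the spectral zeros of the system, or of a shifted system, are given in \cite{IRA,BGV2}, and an adaptation to non-strictly passive systems in \cite{PMHV}. Related work reduces a spectral factor \cite{BU}, derives necessary conditions for structured $H_2$-optimality \cite{MBG}, or selects Loewner points greedily without preserving passivity \cite{AZ}.

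The closest results come from analytic interpolation. Fanizza et al.\ \cite{FKLN} identified the spectral zero model with the maximum entropy interpolant and proposed to tune its interpolation points. This interpolant has a classical error formula, and it minimizes a prediction error among \emph{spectral densities} with prescribed zeros \cite{DD,Lin}. The points are optimized for such a criterion in \cite{Bul}. Convergence in the hyperbolic metric is studied in \cite{BKLO}, where the choice of points that gives the best rate is left aside.

We compare the \emph{transfer functions} themselves, in a symmetric relative error $\Delta$, for passive $Z$ of finite entropy (Definition~\ref{def:ent}). Our main result is Theorem~\ref{thm:main}. Let $Y$ be a rational passive competitor with the same feed-through, and let $Y$ or $Z$ be strictly passive. Then the construction of \cite{BGV}, applied at zeros of $Z(s)+Y(-s)^\T$, improves on $Y$ by an exact Pythagorean identity. The choice $Y=Z$ gives back the identification result of \cite{BGV}. Our second result, Theorem~\ref{thm:greedy}, shows that greedily chosen points compete with all passive models of a given degree, at a rate that does not depend on $Z$. To our knowledge both results are new, even for $m=1$.

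Section~2 introduces the error measure, and Section~3 treats the Loewner construction at arbitrary points. Section~4 proves the main theorem and derives bounds in other norms. Section~5 deals with the selection of points, and Section~6 contains examples.

\section{Passive Systems and a Relative Error Measure}

\begin{definition}
An $m\times m$ function $Z$, analytic on $\C_+$ and real on the positive real axis, is \emph{passive} if $\Phi_Z:=Z+Z^\HH\succeq0$ on $\C_+$. It is \emph{strictly passive} if moreover $Z\in H_\infty$ and $\Phi_Z\succeq\alpha I$ for some $\alpha>0$. If $Z$ is meromorphic on $\C$, its \emph{spectral zeros} are the zeros of $Z(s)+Z(-s)^\T$.
\end{definition}

Passive functions have boundary values almost everywhere on $i\R$. For two of them we form the relative error $\mathcal E:=\Phi_Y^{-1/2}(Z-Y)\Phi_Z^{-1/2}$ on $i\R$ and put
\begin{equation}\label{eq:Delta}
\Delta(Z,Y):=\I\big[\log\det(I+\mathcal E^\HH\mathcal E)\big],\qquad
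\rho(Z,Y):=\operatorname*{ess\,sup}_{i\R}\frac{\|\mathcal E\|}{\sqrt{1+\|\mathcal E\|^2}} .
\end{equation}
We set $\Delta=\infty$ if $\Phi_Y$ or $\Phi_Z$ is singular on a set of positive measure. Clearly $\Delta\le\|\mathcal E\|_2^2$. The quantity $\rho$ is the pseudo-hyperbolic distance, or worst-case mismatch, of circuit theory \cite{Hel}.

\begin{definition}\label{def:ent}
A passive $Z$ has \emph{finite entropy} if $\Delta(Z,D)<\infty$ for some real constant matrix $D$ with $\Phi_D=D+D^\T\succ0$.
\end{definition}

From now on $Z$ has finite entropy and $D$ is as in this definition. The \emph{waves}
\begin{equation}\label{eq:waves}
a=\Phi_D^{-1/2}(y+D^\T u),\qquad b=\Phi_D^{-1/2}(y-Du)
\end{equation}
satisfy $a-b=\Phi_D^{1/2}u$ and $|a|^2-|b|^2=2\Re(u^\HH y)$. The relation $y=Zu$ becomes $b=Sa$ with the \emph{scattering matrix}
\[
S=\Phi_D^{-1/2}(Z-D)(Z+D^\T)^{-1}\Phi_D^{1/2}.
\]
We have $\|S\|_\infty\le1$, with strict inequality exactly when $Z$ is strictly passive. The transformation preserves the degree. We denote the scattering matrices of $Z$, $\wh Z$, $Y$ by $S$, $\wh S$, $\wt S$.

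For strictly contractive matrices we define
\[
E(X_1,X_2):=(I-X_2X_2^\HH)^{-1/2}(X_1-X_2)(I-X_1^\HH X_1)^{-1/2},
\]
$\ell(X_1,X_2):=\log\det(I+E^\HH E)$ and $\ell(X):=\ell(X,0)=-\log\det(I-X^\HH X)$.

\begin{lemma}\label{lem:geom}
The singular values of $\mathcal E$ are those of $E(S,\wt S)$. The singular values of $E(X_1,X_2)$ do not change when the graphs of $X_1$ and $X_2$ are transformed by a linear map that preserves $|a|^2-|b|^2$. Moreover,
\begin{gather}
\ell(X_1,X_2)=\ell(X_1)+\ell(X_2)+\log|\det(I-X_2^\HH X_1)|^2\le2\ell(X_1)+2\ell(X_2),\label{eq:cos}\\
\|X_1-X_2\|_F^2\le3\,\ell(X_1,X_2),\qquad \|X_1-X_2\|^2\le\frac{5\|E\|^2}{1+\|E\|^2}.\label{eq:norms}
\end{gather}
\end{lemma}

\begin{proof}
Let a Hermitian form with matrix $J$ be positive definite on two $m$-dimensional subspaces with bases $M_1,M_2$, and put $g_{jk}=M_j^\HH JM_k$. The eigenvalues of $g_{11}^{-1}g_{12}g_{22}^{-1}g_{21}$ are independent of the bases and invariant under maps that preserve the form. For the graphs of $Z,Y$ and the form $2\Re(u^\HH y)$ we have $g_{11}=\Phi_Z$, $g_{22}=\Phi_Y$, $g_{21}=(Z-Y)+\Phi_Y$, and hence
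\[
g_{12}g_{22}^{-1}g_{21}=g_{11}+(Z-Y)^\HH\Phi_Y^{-1}(Z-Y).
\]
For the graphs of $X_1,X_2$ and the form $|a|^2-|b|^2$ we have $g_{jk}=I-X_j^\HH X_k$, and Hua's identity reads
\[
g_{12}g_{22}^{-1}g_{21}=g_{11}+(X_1-X_2)^\HH(I-X_2X_2^\HH)^{-1}(X_1-X_2).
\]
In both cases the eigenvalues are $1+\sigma_j^2$, where $\sigma_j$ are the singular values of $\mathcal E$ or $E$. This proves the first two statements and the equality in \eqref{eq:cos}.

The inequality in \eqref{eq:cos} follows from $\log|\det(I-X_2^\HH X_1)|\le\|X_1\|_F\|X_2\|_F$ and $\|X\|_F^2\le\ell(X)$. The $j$th singular value of $X_1-X_2$ is at most $\min(\sigma_j,2)$. The square of this number is at most $3\log(1+\sigma_j^2)$ and at most $5\sigma_j^2/(1+\sigma_j^2)$, which gives \eqref{eq:norms}.
\end{proof}

Thus $\Delta(Z,Y)=\I[\ell(S,\wt S)]\ge\frac13\|S-\wt S\|_2^2$, and $\Delta(Z,D)=\I[\ell(S)]$ is the entropy of \cite{MG}. Systems of finite entropy correspond to the class
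\[
\mathcal S:=\{S\in H_\infty\text{ real}:\ \|S\|_\infty\le1,\ \I[\ell(S)]<\infty\}\subset H_2 .
\]
A real rational contraction lies in $\mathcal S$ exactly when it is strictly proper. So every proper rational passive $Z$ with $Z(\infty)+Z(\infty)^\T\succ0$ has finite entropy, even if it has poles or spectral zeros on $i\R$. Also, a rational $Y$ with $\Delta(Z,Y)<\infty$ has $\wt S\in H_2$, and hence $Y(\infty)=D$. Nothing is lost, therefore, by defining
\[
\mathcal P_n:=\{Y\text{ rational and passive}:\deg Y\le n,\ Y(\infty)=D\},\qquad
\varepsilon_n:=\inf_{Y\in\mathcal P_n}\Delta(Z,Y).
\]

\begin{lemma}\label{lem:eps}
The infimum $\varepsilon_n$ is attained. Its value does not change if $Y$ is restricted to be strictly passive, and $\varepsilon_n\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Write a minimizing sequence as $\wt S_j=P_j/q_j$, with polynomials of degree at most $n$ and with $q_j$ scalar and of unit coefficient norm. Since $\|P_j\|\le|q_j|$ on $i\R$, a subsequence converges, locally uniformly off a finite set, to a rational contraction $\wt S$. Its degree is at most $n$, because the degree is the rank of a block Hankel matrix of Taylor coefficients. Fatou's lemma gives $\I[\ell(S,\wt S)]\le\varepsilon_n$, where $\ell=\infty$ at points with $\|\wt S\|=1$. By \eqref{eq:norms}, $\wt S$ is strictly proper, so the infimum is attained.

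For the second claim, replace $\wt S$ by $t\wt S$ and let $t\uparrow1$, using \eqref{eq:cos} for dominated convergence.

For the third, let $F_j$ be the Fej\'er means of the Taylor series of $S$ in the variable $(s-1)/(s+1)$. They are real rational contractions and tend to $S$ almost everywhere on $i\R$. Take $\wt S=\frac M{s+M}F_j$ and let first $j\to\infty$, then $M\to\infty$. By \eqref{eq:cos}, the integrand $\ell(S,\wt S)$ is dominated by $2\ell(S)+2m\log(1+M^2/\omega^2)$ in the first limit and by $4\ell(S)$ in the second.
\end{proof}

We will use two integral formulas. First, $\I[f]=0$ for $f\in H_1$. Expanding the logarithm in a power series then gives
\begin{equation}\label{eq:outer}
\I\big[\log|\det(I-F)|\big]=0\qquad\text{if }F\in H_1,\ \|F\|_\infty<1 .
\end{equation}
Second, for every $z\in\C$,
\begin{equation}\label{eq:jensen}
\lim_{M\to\infty}\frac1{2\pi}\int_{-M}^M\log\frac{|i\omega-z|^2}{\omega^2}\,d\omega=|\Re z| .
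\end{equation}

\section{Loewner Models at Arbitrary Points}

The material of this section is essentially classical \cite{DD,BGR,FKLN,BGV}. We derive it in the form and generality needed later.

A \emph{node set} of order $n$ is a real observable pair $(R,\Lambda)\in\R^{m\times n}\times\R^{n\times n}$ whose \emph{nodes}, the eigenvalues of $\Lambda$, lie in $\C_+$. The \emph{data} of $Z$ at this set are
\[
W:=\frac1{2\pi i}\oint Z(s)R(sI-\Lambda)^{-1}ds,
\]
where the contour surrounds the nodes in $\C_+$. This is the unique matrix for which $(Z(s)R-W)(sI-\Lambda)^{-1}$ is analytic on $\C_+$. For diagonalizable $\Lambda$ the data amount to self-conjugate samples $w_j=Z(\lambda_j)r_j$, while Jordan blocks involve derivatives. The Loewner matrices of \cite{BGV} are given by
\[
\LL\Lambda+\Lambda^\T\LL=R^\T W+W^\T R,\qquad \LL_\sigma=\LL\Lambda-W^\T R=-\LL_\sigma^\T .
\]
Up to the sign of the state, their realization is
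\begin{equation}\label{eq:model}
\LL\dot x=(\LL_\sigma-R^\T DR)x+(W^\T+R^\T D)u,\qquad y=(W-DR)x+Du .
\end{equation}
We call its transfer function $\wh Z$ the \emph{Loewner model} of $Z$ at $(R,\Lambda)$, and we define the \emph{gain}
\begin{equation}\label{eq:gain}
\gamma:=\tr\big[\Phi_D^{-1}(W-DR)\LL^{-1}(W-DR)^\T\big].
\end{equation}
For $n=0$ we set $\wh Z=D$ and $\gamma=0$.

\begin{proposition}\label{prop:model}
Let $Z$ have finite entropy. For every node set, $\LL\succ0$, and $\wh Z$ is strictly passive and has the same data as $Z$. In coordinates with $\LL=I$, the realization \eqref{eq:model} is in normalized port-Hamiltonian form. The error is
\begin{equation}\label{eq:error}
\Delta(Z,\wh Z)=\Delta(Z,D)-\gamma .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: wave data.} Put $U=\Phi_D^{-1/2}(W+D^\T R)$ and $V=\Phi_D^{-1/2}(W-DR)$. Then
\[
SU-V=\Phi_D^{1/2}(Z+D^\T)^{-1}(ZR-W),\qquad \LL\Lambda+\Lambda^\T\LL=U^\T U-V^\T V .
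\]
So $W$ are the data of $Z$ at $(R,\Lambda)$ if and only if $V$ are the data of $S$ at $(U,\Lambda)$. In that case an eigenvector $\xi$ of $\Lambda$ has $R\xi=0$ if and only if $U\xi=0$. Node sets for $Z$ and for $S$ therefore correspond bijectively.

Let $L_2^-:=L_2((-\infty,0],\C^m)$. By causality, every $F\in H_\infty$ acts on $L_2^-$: extend the input by zero, filter it, and restrict the output. This action is multiplicative, has norm at most $\|F\|_\infty$, and commutes with the shifts $a\mapsto a(\cdot+\tau)$, $\tau\le0$. Taking Laplace transforms shows that $S$ maps $Ue^{\Lambda t}\xi$ to $Ve^{\Lambda t}\xi$. Since $\|S(i\omega)\|<1$ almost everywhere,
\[
\|a\|_S^2:=\|a\|^2-\|Sa\|^2
\]
is positive definite on $L_2^-$. For $a=Ue^{\Lambda t}\xi$ it equals $\xi^\HH\LL\xi$. Hence $\LL\succ0$.

\emph{Step 2: the model.} Write $\LL=\Gamma^\T\Gamma$. Replacing $(R,\Lambda,W)$ by $(R\Gamma^{-1},\Gamma\Lambda\Gamma^{-1},W\Gamma^{-1})$ gives $\LL=I$ and changes neither $\wh Z$ nor $\gamma$. Then $\gamma=\|V\|_F^2$, and the matrices of \eqref{eq:model} satisfy
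\begin{equation}\label{eq:ph}
\begin{bmatrix}-A&-B\\C&D\end{bmatrix}+\begin{bmatrix}-A&-B\\C&D\end{bmatrix}^\T
=\begin{bmatrix}-R^\T\\I\end{bmatrix}\Phi_D\begin{bmatrix}-R&I\end{bmatrix}\succeq0 .
\end{equation}
Let $\wh A:=\Lambda-U^\T U=-\Lambda^\T-V^\T V$, so that $\wh A+\wh A^\T=-U^\T U-V^\T V$. An eigenvector of $\wh A$ for an imaginary eigenvalue would lie in $\ker U$, and $\Lambda$ would have the same eigenvalue. So $\wh A$ is asymptotically stable. The network
\begin{equation}\label{eq:net}
\dot x=\wh Ax+U^\T a-V^\T c,\qquad b=Vx+c,\qquad d=a-Ux
\end{equation}
satisfies $\frac{d}{dt}|x|^2=|a|^2+|c|^2-|b|^2-|d|^2$. Its transfer matrix from $(a,c)$ to $(b,d)$,
\[
\Sigma=\begin{bmatrix}\wh S&\Sigma_{12}\\\Sigma_{21}&\Psi\end{bmatrix},
\]
is therefore unitary on $i\R$. For $c=0$, substituting \eqref{eq:waves} gives $d=\Phi_D^{1/2}(u-Rx)$ and turns $\dot x=\Lambda x+U^\T d$, $b=Vx$ into \eqref{eq:model}. So $\wh S$ is indeed the scattering matrix of $\wh Z$. The blocks $\wh S$ and $\Psi$ are strictly proper, and
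\begin{equation}\label{eq:inv}
\begin{gathered}
\Sigma_{12}^{-1}=I+V(sI+\Lambda^\T)^{-1}V^\T,\qquad \Sigma_{21}^{-1}=I+U(sI-\Lambda)^{-1}U^\T,\\
\det\Sigma_{21}=\det(sI-\Lambda)/\det(sI-\wh A).
\end{gathered}
\end{equation}
As $\Sigma_{21}$ is invertible on $i\R\cup\{\infty\}$, we get $\|\wh S\|_\infty<1$ and $\|\Psi\|_\infty<1$. From $U^\T U=(sI-\wh A)-(sI-\Lambda)$ we obtain
\begin{equation}\label{eq:interp}
(\wh SU-V)(sI-\Lambda)^{-1}=-V(sI-\wh A)^{-1},\qquad \Sigma_{21}U(sI-\Lambda)^{-1}=U(sI-\wh A)^{-1}.
\end{equation}
Hence $\wh Z$ is strictly passive and has the same data as $Z$.

\emph{Step 3: the remainder.} Put $X:=\Sigma_{12}^{-1}(S-\wh S)\Sigma_{21}^{-1}$ and $N:=\Psi X$. Since $S$ and $\wh S$ have the same data, \eqref{eq:inv} shows that $X\in H_2\cap H_\infty$, and so $N\in H_1\cap H_\infty$. We have $\Sigma\left[\begin{smallmatrix}\Sigma_{21}^{-1}\\X\end{smallmatrix}\right]=\left[\begin{smallmatrix}S\Sigma_{21}^{-1}\\I+N\end{smallmatrix}\right]$. On $i\R$ this gives
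\[
(I+N)^\HH(I+N)-X^\HH X=\Sigma_{21}^{-\HH}(I-S^\HH S)\Sigma_{21}^{-1}\succeq0 .
\]
Because $N^\HH N\preceq X^\HH X$, it follows that
\begin{equation}\label{eq:N}
I+N+N^\HH\succeq0
\end{equation}
on $i\R$, and on $\C_+$ by the Poisson formula. Thus $(I+N)^{-1}\in H_\infty$. Define
\[
G:=X(I+N)^{-1}\in H_2\cap H_\infty,\qquad T:=(I+N)\Sigma_{21}=(I-\Psi G)^{-1}\Sigma_{21}\in H_\infty .
\]
Then
\begin{equation}\label{eq:GT}
\Sigma\begin{bmatrix}I\\GT\end{bmatrix}=\begin{bmatrix}S\\T\end{bmatrix},\qquad
I-S^\HH S=T^\HH(I-G^\HH G)T\quad\text{on }i\R .
\end{equation}
In other words, $S$ is obtained by terminating \eqref{eq:net} with the contractive load $c=Gd$.

\emph{Step 4: the error.} On $i\R$ we have $\ell(\wh S)=-\log|\det\Sigma_{21}|^2$. By \eqref{eq:jensen} and \eqref{eq:inv},
\begin{equation}\label{eq:gamma}
\I[\ell(\wh S)]=-\tr\wh A-\tr\Lambda=\|V\|_F^2=\gamma .
\end{equation}
By \eqref{eq:GT}, $\ell(S)=\ell(G)+\ell(\wh S)+\log|\det(I-\Psi G)|^2$. With \eqref{eq:outer} this gives $\I[\ell(G)]=\Delta(Z,D)-\gamma$, and in particular $G\in\mathcal S$.

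At each frequency, $\Sigma$ defines a linear \emph{chain map} $(d,c)\mapsto(a,b)$ with $|a|^2-|b|^2=|d|^2-|c|^2$. It takes the graphs of $G$ and $0$ to those of $S$ and $\wh S$. Lemma~\ref{lem:geom} gives $\Delta(Z,\wh Z)=\I[\ell(G)]$, which proves \eqref{eq:error}.
\end{proof}

\begin{remark}\label{rem:zeros}
By \eqref{eq:ph}, $\wh Z(s)+\wh Z(-s)^\T=M(-s)^\T\Phi_DM(s)$ with $M(s)=I-R(sI-A)^{-1}B$. Since $M(s)^{-1}=I+R(sI-\Lambda)^{-1}B$, every spectral zero of $\wh Z$ in $\C_+$ is a node.
\end{remark}

\begin{remark}\label{rem:space}
We call $\U=\{Ue^{\Lambda t}\xi:\xi\in\C^n\}\subset L_2^-$ the \emph{node space}. Node spaces are exactly the finite-dimensional subspaces that are invariant under differentiation and conjugation. Sums of node spaces, and their images under real $H_\infty$ functions, are again node spaces.

Since $S\in H_2$, the map $a\mapsto(Sa)(0)$ is bounded on $L_2^-$. For any finite-dimensional $\U\subset L_2^-$, let $\gamma_S(\U)$ be the squared Hilbert--Schmidt norm of this map on $(\U,\|\cdot\|_S)$. It is monotone in $\U$. For a node space it equals $\tr(V\LL^{-1}V^\T)=\gamma$.
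\end{remark}

\section{Optimality of the Loewner Construction}

A general model of degree $n$ with given $D$ has $2mn$ parameters, whereas a node set of order $n$ has only $mn$, up to similarity. We now show that the smaller family loses nothing.

\begin{theorem}\label{thm:main}
Let $Z$ be passive and of finite entropy, and let $Y\in\mathcal P_n$ have degree $n$. Assume that at least one of $Z$ and $Y$ is strictly passive. Then there is a node set $(R,\Lambda)$ of order $n$ whose Loewner model $\wh Z$ satisfies
\begin{equation}\label{eq:pyth}
\Delta(Z,Y)=\Delta(Z,\wh Z)+\Delta(\wh Z,Y).
\end{equation}
If $\Lambda\xi=\lambda\xi$ and $-\lambda$ is not a pole of $Y$, then $\big(Z(\lambda)+Y(-\lambda)^\T\big)R\xi=0$.
\end{theorem}

\begin{proof}
The idea is to choose the nodes so that $\wt S$ is obtained from the network \eqref{eq:net} with an \emph{anti-stable} load. The case $n=0$ is trivial.

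\emph{Step 1: the nodes.} Let $\wt S=\wt C(sI-\wt A)^{-1}\wt B$ be a real minimal realization, so that $\wt A$ is asymptotically stable. For $p_0\in\C^n$ we seek a square integrable solution on $t\le0$ of
\begin{equation}\label{eq:loop}
\dot p=-\wt A^\T p-\wt C^\T Sa,\qquad a=\wt B^\T p,\qquad p(0)=p_0 .
\end{equation}
Variation of constants gives $p(t)=e^{-\wt A^\T t}p_0+\int_t^0e^{\wt A^\T(\tau-t)}\wt C^\T(Sa)(\tau)\,d\tau$. So \eqref{eq:loop} is equivalent to
\begin{equation}\label{eq:fix}
(I-\wt S^*S)a=\wt B^\T e^{-\wt A^\T t}p_0 ,
\end{equation}
where $^*$ is the adjoint on $L_2^-$. By hypothesis $\|\wt S^*S\|<1$, so there is exactly one solution. It has the form $p(t)=\Pi(t)p_0$ with $\Pi$ real and continuous and $\Pi(0)=I$.

For $\tau\le0$, the function $p(\cdot+\tau)$ solves \eqref{eq:loop} with terminal value $p(\tau)$. By uniqueness, $\Pi(t+\tau)=\Pi(t)\Pi(\tau)$, and thus $\Pi(t)=e^{\Lambda t}$ for a real matrix $\Lambda$. Square integrability places the eigenvalues of $\Lambda$ in $\C_+$.

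Put $U:=\wt B^\T$. If $Ue^{\Lambda t}p_0\equiv0$, then \eqref{eq:fix} and the controllability of $(\wt A,\wt B)$ give $p_0=0$. So $(U,\Lambda)$ is a node set for $S$. Let $V$ be its data, and let $(R,\Lambda)$ be the corresponding node set for $Z$. Inserting $p=e^{\Lambda t}p_0$ in \eqref{eq:loop} yields
\begin{equation}\label{eq:At}
\wt A=-\Lambda^\T-V^\T\wt C,\qquad \wt B=U^\T .
\end{equation}
We normalize the node set so that $\LL=I$. Replacing $(\wt A,\wt B,\wt C)$ at the same time by $(\Gamma^{-\T}\wt A\Gamma^\T,\Gamma^{-\T}\wt B,\wt C\Gamma^\T)$ preserves \eqref{eq:At}.

\emph{Step 2: the load that produces $\wt S$.} By \eqref{eq:At}, $\wt A=\wh A-V^\T(\wt C-V)$. So the feedback $c=(\wt C-V)x$ turns \eqref{eq:net} into $\dot x=\wt Ax+U^\T a$, $b=\wt Cx$. At each frequency we then have $b=\wt Sa$ and $d=\wt Ta$, where
\[
\wt T=I-U(sI-\wt A)^{-1}U^\T,\qquad \det\wt T=\frac{\det(sI-\wt A-U^\T U)}{\det(sI-\wt A)} .
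\]
On $i\R$, $|d|^2-|c|^2=|a|^2-|\wt Sa|^2\ge0$. If $d=0$, then $c=0$, hence $\Sigma_{21}a=0$ and $a=0$. Thus $\wt T$ is invertible on $i\R$. There we have $c=\wt Gd$ with
\[
\wt G=(\wt C-V)(sI-\wt A-U^\T U)^{-1}U^\T,\qquad I-\wt S^\HH\wt S=\wt T^\HH(I-\wt G^\HH\wt G)\wt T .
\]
In particular, $\wt G$ is contractive on $i\R$.

The relation $d=\Sigma_{21}a+\Psi c$ gives $\Sigma_{21}=(I-\Psi\wt G)\wt T$. Since $\|\Psi\wt G\|\le\|\Psi\|_\infty<1$ on $i\R\cup\{\infty\}$, the function $\det(I-\Psi\wt G)$ has winding number zero. Neither $\det\wt T$ nor $\det\Sigma_{21}$ has poles in $\C_+$, so they have the same number of zeros there. By \eqref{eq:inv} this number is $n$. Hence \emph{all} eigenvalues of $\wt A+U^\T U$ lie in $\C_+$. It follows that
\[
K(s):=\wt G(-s)^\T
\]
is asymptotically stable and strictly proper, of degree at most $n$, and equal to $\wt G^\HH$ on $i\R$.

\emph{Step 3: the identity.} The chain map takes the graphs of $G,0,\wt G$ to those of $S,\wh S,\wt S$. By Lemma~\ref{lem:geom}, almost everywhere on $i\R$,
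\[
\ell(S,\wt S)=\ell(G,\wt G)=\ell(S,\wh S)+\ell(\wh S,\wt S)+\log|\det(I-KG)|^2 .
\]
Here $KG\in H_1$. The functions $T$ and $\wt T$ are bounded, so $\|S\|_\infty<1$ implies $\|G\|_\infty<1$, and $\|\wt S\|_\infty<1$ implies $\|K\|_\infty<1$. In either case $\|KG\|_\infty<1$. By \eqref{eq:outer} the last term integrates to zero, which proves \eqref{eq:pyth}.

\emph{Step 4: location of the nodes.} By \eqref{eq:At} and \eqref{eq:waves}, the realization of $\wt S$ reads
\[
\dot x=-\Lambda^\T x+U^\T a-V^\T b=-\Lambda^\T x+W^\T u+R^\T y,\qquad y=\Phi_D^{1/2}\wt Cx+Du .
\]
This is a realization of $Y$ with $n$ states, so it is minimal. If $s$ is not a pole of $Y$, then for every $u$ there is thus an $x$ with $(sI+\Lambda^\T)x=(W^\T+R^\T Y(s))u$. Take $s=-\lambda$, multiply by $\xi^\T$, and use $W\xi=Z(\lambda)R\xi$.
\end{proof}

\begin{corollary}\label{cor:opt}
For every passive $Z$ of finite entropy,
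\[
\varepsilon_n=\inf\Delta(Z,\wh Z)=\Delta(Z,D)-\sup\gamma ,
\]
where the infimum and supremum are over node sets of order at most $n$. If $Z$ is strictly passive, both are attained, and every minimizer of $\Delta(Z,\cdot)$ in $\mathcal P_n$ is a Loewner model of $Z$.
\end{corollary}

\begin{proof}
These Loewner models lie in $\mathcal P_n$. By Theorem~\ref{thm:main}, every strictly passive $Y\in\mathcal P_n$ is matched or improved by one of them. Lemma~\ref{lem:eps} and \eqref{eq:error} now give the formula. A minimizer $Y$ exists by Lemma~\ref{lem:eps}. If $Z$ is strictly passive, \eqref{eq:pyth} applies to it and forces $\Delta(\wh Z,Y)=0$.
\end{proof}

\begin{remark}
Let $Z$ be rational and strictly passive of degree $n$, and take $Y=Z$. Then \eqref{eq:pyth} gives $\wh Z=Z$. If $Z$ has $n$ distinct spectral zeros in $\C_+$, they are the nodes, by Remark~\ref{rem:zeros}. This is the identification result of \cite{BGV}. For a strictly passive $Z$ of higher or infinite degree, the corollary shows that a best model interpolates $Z$ tangentially at the spectral zeros \emph{of the model}. This is a passive counterpart of interpolation at the mirrored poles in $H_2$ approximation \cite{ML}.
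\end{remark}

The same nodes also give bounds in the worst-case mismatch and in the ordinary $H_2$ norm of the scattering matrix.

\begin{theorem}\label{thm:norms}
Under the hypotheses of Theorem~\ref{thm:main}, the model constructed there satisfies
\[
\rho(Z,\wh Z)\le\sqrt5\,(2n+1)\,\rho(Z,Y).
\]
If $Z$ is strictly passive and $\kappa:=(1-\|S\|_\infty^2)^{-1}$, it also satisfies
\[
\|S-\wh S\|_2\le2\sqrt3\,\kappa\,\|S-\wt S\|_2 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:geom}, $\rho(Z,\wh Z)=\|G\|_\infty$ and $\beta:=\|G-\wt G\|_{L_\infty}\le\sqrt5\,\rho(Z,Y)$. Since $G\in H_\infty$, the Hankel norm of $K$ is at most $\beta$. The $H_\infty$ norm of a stable strictly proper rational matrix is at most twice the sum of its Hankel singular values \cite{Glo}. So $\|K\|_\infty\le2n\beta$ and $\|G\|_\infty\le(2n+1)\beta$.

Now let $\kappa<\infty$, so that $\|a\|_S^2\le\|a\|^2\le\kappa\|a\|_S^2$. Let $f_j,\wt f_j\in L_2^-$ represent the $j$th components of $(Sa)(0)$ and $(\wt Sa)(0)$. Then $g_j:=(I-S^*S)^{-1}f_j$ represents the first of these functionals in the inner product of $\|\cdot\|_S$. Hence
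\[
\gamma_S(\U)=\sum_j\|g_j\|_S^2-\sum_j\dist_S(g_j,\U)^2 .
\]
Node spaces are closed under sums and their union is dense, so the supremum of $\gamma_S(\U)$ over all of them is $\sum_j\|g_j\|_S^2$. By Corollary~\ref{cor:opt} and Lemma~\ref{lem:eps}, it is also $\Delta(Z,D)$. Thus $\Delta(Z,\wh Z)=\sum_j\dist_S(g_j,\U)^2$.

We have $\wt f_j=\wt B^\T e^{-\wt A^\T t}\wt C^\T e_j$. By \eqref{eq:fix}, $\wt g_j:=(I-\wt S^*S)^{-1}\wt f_j$ lies in the node space of Theorem~\ref{thm:main}. The difference $z_j=g_j-\wt g_j$ satisfies
\[
(I-\wt S^*S)z_j=q_j:=f_j-\wt f_j+(S-\wt S)^*Sg_j .
\]
Since $2\Re\langle q_j,z_j\rangle=2\|z_j\|^2-2\Re\langle Sz_j,\wt Sz_j\rangle\ge\|z_j\|_S^2$, we get $\|z_j\|_S^2\le4\kappa\|q_j\|^2$.

Let $\Omega-I$ be the Fourier transform of $[Sg_1,\dots,Sg_m]$, whose columns lie in $L_2^-$. Since $g_j=f_j+S^*Sg_j$, the transforms of $[g_1,\dots,g_m]$ and $[q_1,\dots,q_m]$ are $S^\HH\Omega$ and $(S-\wt S)^\HH\Omega$. By the definition of the action of $S$, $SS^\HH\Omega-(\Omega-I)\in H_2$. So both $(I-SS^\HH)\Omega$ and $\Omega^\HH$ lie in $I+H_2$. The function $\Omega^\HH(I-SS^\HH)\Omega-I$ is then Hermitian and lies in $H_1+H_2$, so it vanishes. Therefore $\|\Omega\|^2\le\kappa$ and $\sum_j\|q_j\|^2\le\kappa\|S-\wt S\|_2^2$. Altogether,
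\[
\|S-\wh S\|_2^2\le3\Delta(Z,\wh Z)\le12\kappa^2\|S-\wt S\|_2^2 .\qedhere
\]
\end{proof}

\section{Selection of Nodes without Spectral Zeros}

The nodes of Theorem~\ref{thm:main} depend on a competitor, which is not available in practice. However, the gain \eqref{eq:gain} depends only on $D$ and the samples, so we can increase it one conjugate pair at a time.

\begin{algorithm}\label{alg}
\emph{Input:} the matrix $D$, access to values of $Z$ in $\C_+$, a number $\theta\in(0,1)$, and a number of steps $k$.
\begin{enumerate}
\item Start with the empty node set.
\item Repeat $k$ times. Consider all non-real $\lambda\in\C_+$ that are not yet nodes, and all $r\in\C^m\setminus\{0\}$. Adjoin a sample $(\lambda,r,Z(\lambda)r)$ and its conjugate for which the increase of $\gamma$ is at least $\theta$ times the supremum of the possible increases.
\item Form \eqref{eq:model} in real coordinates and normalize it with a Cholesky factor of $\LL$.
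\end{enumerate}
\emph{Output:} a strictly passive model $\wh Z_k$ in normalized port-Hamiltonian form, with $2k$ states.
\end{algorithm}

The rule resembles adaptive Fourier decomposition in $H_2$ \cite{QW}. As in the analysis of greedy subset selection \cite{DK}, we compare the gain of $n$ nodes with that of one node. The difficulty is to do so without any margin of passivity. For $F\in H_2$ put
\[
\mu(F):=\sup_{\lambda\in\C_+}2\Re\lambda\,\|F(\lambda)\|^2 .
\]
The next lemma is a dual, matrix-valued form of the Bernstein-type inequalities for rational functions of Pekarskii and Peller. The use of weighted Hankel operators also comes from that theory; see \cite{Pel}.

\begin{lemma}\label{lem:bern}
If $F,K\in H_2$ and $K$ is rational of degree at most $n$, then
\[
|\I[\tr F^\HH K]|\le\pi\sqrt{n\mu(F)}\,\|K\|_2 .
\]
\end{lemma}

\begin{proof}
Let $K=C(sI-A)^{-1}B$ be minimal, and put
\[
P=\int_0^\infty t^{-1/2}e^{At}BB^\HH e^{A^\HH t}dt,\qquad Q=\int_0^\infty t^{-1/2}e^{A^\HH t}C^\HH Ce^{At}dt .
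\]
Both are positive definite, and we balance the realization so that $P=Q$. Then
\[
\tr P^2=\int_0^\infty\!\!\int_0^\infty(t\tau)^{-1/2}\|Ce^{A(t+\tau)}B\|_F^2\,dt\,d\tau=\pi\|K\|_2^2 ,
\]
so $\tr P\le\sqrt{\pi n}\,\|K\|_2$. Write $s=\alpha+i\omega$. Plancherel's theorem on vertical lines, followed by integration over $\alpha$, gives
\begin{gather*}
\I[\tr F^\HH K]=\frac1\pi\int_0^\infty\!\!\int_\R\tr\big[F(s)^\HH C(sI-A)^{-2}B\big]\,d\omega\,d\alpha,\\
\int_0^\infty\!\!\int_\R\frac{\|(sI-A)^{-1}B\|_F^2}{\sqrt{2\alpha}}\,d\omega\,d\alpha
=\int_0^\infty\!\!\int_\R\frac{\|C(sI-A)^{-1}\|_F^2}{\sqrt{2\alpha}}\,d\omega\,d\alpha=\pi^{3/2}\tr P .
\end{gather*}
Since $\|F(s)\|\le\sqrt{\mu(F)/(2\alpha)}$, the Cauchy--Schwarz inequality yields $|\I[\tr F^\HH K]|\le\sqrt{\pi\mu(F)}\,\tr P$.
\end{proof}

\begin{proposition}\label{prop:gain}
For every $S\in\mathcal S$ and every node space $\U$ of dimension at most $n$,
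\[
\gamma_S(\U)\le36\pi^2n^2\mu(S).
\]
\end{proposition}

\begin{proof}
We may assume $\dim\U=n\ge1$, and we use the notation of Section~3. We first bound $\|\wh S\|_2$. On $i\R$, the unitarity of $\Sigma$ gives
\[
\wh S^\HH\Sigma_{12}=-\Sigma_{21}^\HH\Psi,\qquad \Sigma_{21}\Sigma_{21}^\HH=I-\Psi\Psi^\HH,\qquad \|\Psi\|_F=\|\wh S\|_F .
\]
Since $S-\wh S=\Sigma_{12}X\Sigma_{21}$, it follows that
\[
\tr\wh S^\HH(S-\wh S)=-\tr N+\tr\Psi^\HH N\Psi .
\]
The first term on the right integrates to zero, because $N\in H_1$. By \eqref{eq:N}, the second has real part at least $-\frac12\|\wh S\|_F^2$. Hence $\Re\,\I[\tr\wh S^\HH S]\ge\frac12\|\wh S\|_2^2$, and Lemma~\ref{lem:bern} gives
\begin{equation}\label{eq:h2}
\|\wh S\|_2^2\le4\pi^2n\,\mu(S).
\end{equation}

We next compare $\gamma$ with $\|\wh S\|_2^2$. Let $\phi(\omega)=\ell(\wh S(i\omega))\ge0$, so that $\I[\phi]=\gamma$ by \eqref{eq:gamma}. By \eqref{eq:inv}, $\phi'$ is a sum of $2n$ terms $\pm2(\omega-\omega_j)/((\omega-\omega_j)^2+\alpha_j^2)$ with $\alpha_j>0$. The Fourier transform of such a term has modulus $2\pi e^{-\alpha_j|t|}$. Therefore
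\[
\Big|\int_\R\phi(\omega)e^{-i\omega t}d\omega\Big|\le\min\Big(2\pi\gamma,\frac{4\pi n}{|t|}\Big),
\]
and Plancherel's theorem gives $\I[\phi^2]\le8n\gamma$. Moreover, $\phi/(1+\phi)\le1-e^{-\phi}=1-\det(I-\wh S^\HH\wh S)\le\|\wh S\|_F^2$. By the Cauchy--Schwarz inequality,
\[
\gamma^2\le\I\Big[\frac{\phi}{1+\phi}\Big]\,\I[\phi+\phi^2]\le\|\wh S\|_2^2\,(8n+1)\gamma .
\]
With \eqref{eq:h2} we obtain $\gamma\le4\pi^2n(8n+1)\mu(S)\le36\pi^2n^2\mu(S)$.
\end{proof}

\begin{theorem}\label{thm:greedy}
Let $Z$ be passive and of finite entropy. For all $k\ge0$ and all $n\ge1$, Algorithm~\ref{alg} gives
\[
\Delta(Z,\wh Z_k)\le\varepsilon_n+\exp\Big(-\frac{\theta k}{36\pi^2n^2}\Big)\big(\Delta(Z,D)-\varepsilon_n\big).
\]
In particular, $\Delta(Z,\wh Z_k)\to0$.
\end{theorem}

\begin{proof}
Let $\U$ be the node space after $k$ steps, and let $G\in\mathcal S$ and $T$ be as in \eqref{eq:GT}. For $k=0$ they are $S$ and $I$. We claim that, for every finite-dimensional $\U_0\subset L_2^-$,
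\begin{equation}\label{eq:add}
\gamma_S(\U+\U_0)=\gamma_S(\U)+\gamma_G(T\U_0).
\end{equation}
Drive \eqref{eq:net} on $t\le0$ with $a\in L_2^-$ and $c=GTa$, and let $x$ be the square integrable state. By \eqref{eq:GT} the outputs are $b=Sa$ and $d=Ta$. The energy balance and the output equation give
\[
\|a\|_S^2=|x(0)|^2+\|Ta\|_G^2,\qquad (Sa)(0)=Vx(0)+(GTa)(0).
\]
For $a=Ue^{\Lambda t}\xi\in\U$ we have $Ta=0$ by \eqref{eq:interp}, and $x(0)=\xi$. So the $\|\cdot\|_S$-orthogonal complement of $\U$ in $\U+\U_0$ consists of the inputs with $x(0)=0$. On this complement, $T$ is an isometry onto $(T\U_0,\|\cdot\|_G)$, and $(Sa)(0)=(GTa)(0)$. This proves \eqref{eq:add}.

Write $\Delta_k=\Delta(Z,\wh Z_k)$. A new sample adds to $\U$ the function $ve^{\lambda t}$ and its conjugate, where $v=\Phi_D^{-1/2}(Z(\lambda)+D^\T)r$. As $\lambda$ is not a node, $T(\lambda)$ is invertible, so $w=T(\lambda)v$ can be any nonzero vector. By \eqref{eq:add} and monotonicity, the gain increases by at least
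\[
\gamma_G\big(\operatorname{span}\{we^{\lambda t}\}\big)=\frac{2\Re\lambda\,|G(\lambda)w|^2}{|w|^2-|G(\lambda)w|^2}.
\]
The permitted $\lambda$ are dense in $\C_+$, so \eqref{eq:error} gives $\Delta_k-\Delta_{k+1}\ge\theta\mu(G)$.

Now let $\U_0$ be any node space of dimension at most $n$. Then so is $T\U_0$. By \eqref{eq:add} and Proposition~\ref{prop:gain}, applied to $G$,
\[
\gamma_S(\U_0)-\gamma_S(\U)\le\gamma_G(T\U_0)\le36\pi^2n^2\mu(G).
\]
By Corollary~\ref{cor:opt}, the supremum of the left side over $\U_0$ is $\Delta_k-\varepsilon_n$. Hence
\[
\Delta_{k+1}-\varepsilon_n\le\Big(1-\frac{\theta}{36\pi^2n^2}\Big)(\Delta_k-\varepsilon_n).
\]
Induction gives the bound. Convergence follows because $\varepsilon_n\to0$.
\end{proof}

\begin{remark}
The rate does not depend on the number of ports, the degree of $Z$, the location of its poles, or its margin of passivity. If $Z$ is rational of degree $n$, then $\varepsilon_n=0$ and the convergence is geometric. The theorem bounds the number of states. It does not bound the cost of the search in step~2, and it assumes exact values of $Z$ in $\C_+$. These values are determined by the frequency response through the Poisson integral of $S$.
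\end{remark}

\section{Analytical Examples}

\subsection{A first-order example}
Let $D=1$, $Z=(2s+3)/(2s+1)$ and $Y=(s+3)/(s+1)$. Then $S=1/(2s+2)$ and $\wt S=1/(s+2)$. The only zero of $Z(s)+Y(-s)$ in $\C_+$ is $\lambda=(1+\sqrt7)/2$, and this node has gain $\gamma=1-\sqrt7/3$. From \eqref{eq:cos}, \eqref{eq:jensen} and \eqref{eq:error} we find
\[
\Delta(Z,Y)=\sqrt7-\tfrac32\sqrt3,\qquad \Delta(Z,\wh Z)=\tfrac13\sqrt7-\tfrac12\sqrt3,\qquad \Delta(\wh Z,Y)=\tfrac23\sqrt7-\sqrt3 ,
\]
in agreement with \eqref{eq:pyth}.

\subsection{A delay system without spectral zeros}
Let $D=1$ and $S=e^{-s}/(s+1)$. Then
\[
Z(s)=\frac{s+1+e^{-s}}{s+1-e^{-s}},\qquad Z(s)+Z(-s)=\frac{-2s^2}{(1+s-e^{-s})(1-s-e^{s})}.
\]
This passive system is irrational, has a pole at $0$, and has no spectral zeros, so the data required in \cite{BGV} do not exist. Its entropy is $\I[\log(1+\omega^{-2})]=1$. Every Loewner model therefore has error exactly $1-\gamma$, and Algorithm~\ref{alg} converges.

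\subsection{Sharpness of the gain estimate}
Let $S=Me^{-s}/(s+M)\in\mathcal S$ with $M>0$, so that $\mu(S)\le1/e$. Take $\U=\{p(t)e^{\lambda t}:\deg p<n\}$ with $\lambda>0$. Letting $M\to\infty$ and then $\lambda\to0$, and expanding in Legendre polynomials, we get
\[
\gamma_S(\U)\longrightarrow\max_{\deg p<n}\frac{|p(-1)|^2}{\int_{-1}^0|p(t)|^2dt}=\sum_{j<n}(2j+1)=n^2 .
\]
The order $n^2$ in Proposition~\ref{prop:gain} therefore cannot be lowered.

\section{Conclusions}

For passive systems of finite entropy, the port-Hamiltonian Loewner construction with free nodes has the same infimal error $\Delta$ as all passive models of the same degree. For strictly passive systems in this class it produces every best approximation. Exact identification at the spectral zeros is the case of zero error. Greedily chosen nodes approach the best degree-$n$ error at a rate that depends only on $n$ and $\theta$. We have not treated singular $D+D^\T$ or noisy data, and we do not know whether the factor $n^2$ is needed in Theorem~\ref{thm:greedy} itself.

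\end{document}
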